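# Precision Matrix Estimation for High-Dimensional Elliptical Distributions Without Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhao and Liu estimated a sparse precision matrix from $n$ independent elliptical observations in dimension $d\gg n$. We show that independence is not needed. For every jointly elliptical sample, a linear program applied to the span of the data recovers the precision matrix, up to scale, at the rate $s\sqrt{\log d/\min(n,d)}$, where $s$ is the column sparsity. No mixing, stationarity or moment condition is imposed. If an adversary recombines the observations linearly after seeing them, the effective sample size becomes $n(d-n)/d$. We prove matching lower bounds for both models.**

***Index Terms*— Precision matrix, elliptical distribution, dependent observations, random subspace, minimax rate.**

## I. Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be observations from an elliptical distribution with covariance $\Sigma$. The goal is to estimate $\Omega=\Sigma^{-1}$ when $d/n\to\infty$ and each column of $\Omega$ has at most $s$ nonzero entries.

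For independent data, the CLIME estimator [2] solves
$$\min_w\|w\|_1\quad\text{s.t.}\quad\|\widehat\Sigma w-I_{*j}\|_\infty\le\lambda,\qquad j=1,\dots,d,\tag{1}$$
where $\widehat\Sigma$ is the sample covariance. Zhao and Liu [1, Theorem IV.1] gave a calibrated version, EPIC, for heavy tails. With four moments and $s^2\log d/n\to0$, it satisfies
$$\|\widehat\Omega-\Omega\|_p\lesssim Ms\sqrt{\frac{\log d}{n}}\quad(p=1,2),\qquad \frac1d\|\widehat\Omega-\Omega\|_F^2\lesssim M^2\frac{s\log d}{n},\tag{2}$$
where $M$ bounds the matrix $\ell_1$ norm of the inverse correlation matrix. For Gaussian data the factor $M$ can be removed from the operator norm bound [3], the resulting rate is minimax [4], and optimal entrywise rates are known [5]. Later heavy-tailed methods use robust pilot estimators, ranks or spatial signs [6]–[9].

These guarantees assume independent observations. The results for dependent data that we know of have one of two limitations.

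(i) Their rates worsen as the dependence strengthens [10], [11]. For Gaussian data with covariance $\Psi\otimes\Sigma$, the sample covariance is only as accurate as one based on $(\operatorname{tr}\Psi)^2/\|\Psi\|_F^2$ independent observations [12]. For a random walk this number stays bounded.

(ii) They remove the dependence by estimating it, and assume for this purpose that $\Psi^{-1}$ is sparse and well conditioned [12], [13].

We avoid both limitations by keeping only the subspace spanned by the data. In (1), we replace $\widehat\Sigma$ by a multiple of the projection onto this subspace, and $I$ by a multiple of the complementary projection. The resulting estimator attains the optimal rates for independent Gaussian data, uniformly over all jointly elliptical samples with $n\le d$. Dependence and tails affect only one scalar, the scale of $\Omega$. Under the assumptions of [1] this scalar can be estimated too, which gives (2) without $M$.

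Section II defines the model, §III gives the method, and §IV states the upper and lower bounds. Section V discusses related ideas and limitations. Proofs are in the appendices.

## II. Background

For a matrix $A$, let $A_{*j}$ be its $j$th column. We write $\|A\|_1=\max_j\|A_{*j}\|_1$, and $\|A\|_2$, $\|A\|_F$, $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms.

*Definition II.1 (cf. [14]):* Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, with $n\ge2$, and put $r=\min\{n-1,\lfloor d/2\rfloor\}$. The sample is *jointly elliptical* with shape $\Sigma\succ0$ if
$$X=\mathbf 1\mu^T+Y\Sigma^{1/2},\qquad YO\overset{d}{=}Y\ \text{ for every orthogonal }O\in\mathbb R^{d\times d},$$
and $x_1,\dots,x_{r+1}$ are almost surely affinely independent.

*Remark 1:* The independent samples of [1] are jointly elliptical. So are affinely independent samples of the form $x_i=\mu+\sum_kA_{ik}y_k$, where the $y_k$ are independent centered elliptical vectors with shape $\Sigma$, and $A$ is any unknown matrix independent of them. This covers random walks, ARIMA and long-memory series with scalar coefficients, common stochastic volatility, and the model $\Psi\otimes\Sigma$ with arbitrary $\Psi\succ0$.

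*Definition II.2 ([15]):* For $1\le r<d$, a random subspace has law $\mathrm{GS}_r(\Sigma)$ if it is distributed as the span of $r$ independent $N(0,\Sigma)$ vectors.

*Proposition II.3:* (a) For a jointly elliptical sample, the span of $x_2-x_1,\dots,x_{r+1}-x_1$ has law $\mathrm{GS}_r(\Sigma)$. (b) If $\mathcal V\sim\mathrm{GS}_r(\Sigma)$, then $\mathcal V^\perp\sim\mathrm{GS}_{d-r}(\Omega)$.

These facts are classical; Appendix A recalls the proof.

*Remark 2 (adversarial mixing):* Suppose $n<d$ independent centered elliptical vectors are recombined by an invertible $n\times n$ matrix that may depend on them. Whitening the sample with an estimated row covariance is one example. The span is unchanged, so its law is $\mathrm{GS}_n(\Sigma)$.

In both models $\Sigma$ is identified only up to scale. Our main target is therefore
$$\Omega_\circ=d\,\Omega/\operatorname{tr}\Omega .$$

## III. Method

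The method forms two projections, solves one linear program per column, and calibrates the regularization level.

### A. Projection Matrices

Let $\mathcal V$ be the span in Proposition II.3(a) or Remark 2, and let $r$ be its dimension. Put
$$m=d-r,\qquad N=\frac{rm}{d},\qquad\epsilon=\sqrt{\frac{\log d}{N}}.$$
Then $\frac12\min(r,m)\le N\le\min(r,m)$. For a jointly elliptical sample, $N\asymp\min(n,d)$.

Let $P$ be the orthogonal projection onto $\mathcal V$, let $Q=I-P$, and define
$$S=\frac drP,\qquad T=\frac dmQ,\qquad\phi=\max_j(S_{jj}+T_{jj}).$$
Both $S$ and $T$ have trace $d$, so $\phi\ge2$.

### B. Columnwise Estimation and Symmetrization

For each $j$, solve
$$\widetilde\Omega_{*j}\in\operatorname*{argmin}_w\|w\|_1\quad\text{s.t.}\quad\|Sw-T_{*j}\|_\infty\le\lambda.\tag{3}$$
When $r\ll d$, $T$ is close to $I$ entrywise and (3) resembles CLIME. When $m\ll d$, it is $S$ that is close to $I$, and (3) resembles soft thresholding of $T$.

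As in [1], [23], we symmetrize in a norm $\|\cdot\|_*$, either $\|\cdot\|_1$ or $\|\cdot\|_F$. We then normalize:
$$\overline\Omega\in\operatorname*{argmin}_{A=A^T}\|A-\widetilde\Omega\|_*,\qquad\widehat\Omega=d\,\overline\Omega/\operatorname{tr}\widetilde\Omega.\tag{4}$$
If any step is undefined, the output is $I$.

### C. Calibration

Let $\overline\Omega^\lambda$ be the matrix $\overline\Omega$ computed at level $\lambda$ with the $\ell_1$ norm. Let $K_0$ be the universal constant of Lemma 1 below. Define $\widehat\lambda$ as the largest $\lambda\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ for which all the programs (3) are feasible and
$$\lambda\le4K_0\,\phi\,\epsilon\,\|\overline\Omega^\lambda\|_2.\tag{5}$$
The search is finite, since $\overline\Omega^\lambda=0$ for $\lambda\ge\phi$. The rule involves no unknown parameter.

## IV. Statistical Properties

Define
$$\mathcal U(s,\kappa)=\Big\{\Omega\succ0:\ \|\Omega\|_2\le\kappa,\ \max_j(\Omega^{-1})_{jj}\le\kappa,\ \max_j\|\Omega_{*j}\|_0\le s\Big\}.$$
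Unless stated otherwise, $c,C,C_1,C_2$ are positive constants depending only on $\kappa$. We use three conditions.

(A.1) $\Omega\in\mathcal U(s,\kappa)$.

(A.2) $\mathcal V\sim\mathrm{GS}_r(\Sigma)$.

(A.3) $s\epsilon^2\le c$ for a sufficiently small $c$.

*Remark 3:* The assumptions of [1] imply (A.1), with $\kappa=\max\{\kappa_u/\theta_{\min}^2,\theta_{\max}^2\}$ in their notation. As in [1], $\|\Sigma\|_2$ may be unbounded.

The following lemma is the basis of the method. It holds for every covariance matrix.

*Lemma 1:* There are universal constants $K_0\ge1$ and $c_0>0$ such that the following holds. Let $\Sigma\succ0$ be arbitrary, assume (A.2) and $\epsilon\le c_0$, and put $\omega=\operatorname{tr}(S\Omega)/d$. With probability at least $1-1/d$,
$$\|S\Omega-\omega T\|_{\max}\le K_0\|\Omega\|_2\,\phi\,\epsilon.\tag{6}$$

The proof is in Appendix B.

### A. Parameter Estimation Consistency

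*Theorem IV.1:* Assume (A.1)–(A.3), $\lambda\ge C_1\epsilon$ and $s\lambda^2\le c$. With probability at least $1-1/d$,
$$\|\widehat\Omega-\Omega_\circ\|_p\le Cs\lambda\quad(p=1,2),\qquad\frac1d\|\widehat\Omega-\Omega_\circ\|_F^2\le Cs\lambda^2.\tag{7}$$
The first bound uses the $\ell_1$ norm in (4), and the second uses the Frobenius norm. If $s\epsilon\le c$, the estimator computed at $\widehat\lambda$ satisfies (7) with $\epsilon$ in place of $\lambda$.

The proof is in Appendix C. The operator norm rate is thus
$$s\sqrt{\frac{\log d}{\min(n,d)}}\ \text{ for jointly elliptical samples},\qquad s\sqrt{\frac{d\log d}{n(d-n)}}\ \text{ under adversarial mixing}.$$
The constants do not depend on the tails or on the dependence. When the scale is identified, it can be restored.

*Corollary IV.2:* Assume (A.1) and $s^2\log d/\min(n,d)\to0$, and use $\widehat\lambda$.

(a) Let the sample be jointly elliptical with $\mu=0$ and $\operatorname{Cov}(x_i)=\Sigma$ for all $i$. Use the $\ell_1$ norm in (4), and put
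$$\bar\xi=\frac1{nd}\sum_ix_i^T\Omega x_i,\qquad\widehat\xi=\frac1{nd}\sum_ix_i^T\widehat\Omega x_i .$$
If $\bar\xi\to1$ in probability, then $\|\widehat\Omega/\widehat\xi-\Omega\|_2=O_P(s\epsilon+|\bar\xi-1|)$. If each $x_i$ is Gaussian, this is $O_P(s\epsilon)$, whatever the dependence.

(b) Let the observations be independent and identically distributed, elliptical with covariance $\Sigma$ and bounded kurtosis, and let $n\le d$. For large $n$, the rescaled estimator of Appendix D satisfies (2) without the factors $M$ and $M^2$, with probability at least $1-2/d$. The constants also depend on the kurtosis bound.

Part (b) contains [1, Theorem IV.1] in the regime $d/n\to\infty$ studied there. The proof is in Appendix D.

### B. Model Selection Consistency

Define the one-step correction
$$\check\Omega=\widetilde\Omega-\Big(\frac rdI+\frac md\widetilde\Omega\Big)^T(S\widetilde\Omega-T).$$

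*Theorem IV.3:* Assume (A.1)–(A.3), $\lambda\ge C_1\epsilon$ and $s\lambda^2\le c$. With probability at least $1-1/d$,
$$\big\|d\,\check\Omega/\operatorname{tr}\check\Omega-\Omega_\circ\big\|_{\max}\le\tau:=C_2(\lambda+s\lambda^2).$$
On this event, thresholding at $\tau$ recovers the support of $\Omega$ exactly, provided every nonzero entry of $\Omega_\circ$ exceeds $2\tau$ in absolute value.

The proof is in Appendix E. For $\lambda\asymp\epsilon$ and $s\epsilon\le1$, the bound is $O(\epsilon)$. The corresponding bound in [1, Theorem IV.2] has an extra factor $M^2$ and requires independence.

### C. Optimality

*Theorem IV.4:* There are universal constants $c,d_0>0$ such that the following holds for $\kappa\ge2$, $d\ge d_0$ and $2\le s\le d^{1/3}$. In either sampling model of §II, every estimator $\widehat\Omega$ satisfies
$$\sup\mathbb P\big(\|\widehat\Omega-\Omega_\circ\|_p\ge c\min\{1,s\epsilon\}\big)\ge\tfrac17\quad(p=1,2),$$
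$$\sup\mathbb P\big(d^{-1}\|\widehat\Omega-\Omega_\circ\|_F^2\ge c\min\{1/s,s\epsilon^2\}\big)\ge\tfrac17 .$$
The suprema run over the laws in the model with $\Omega\in\mathcal U(s,\kappa)$.

The proof is in Appendix F. In this range all three rates in (7) are minimax when $s\epsilon\le1$ and $\lambda\asymp\epsilon$. In particular, the saturation at $n\asymp d$ and the factor $(d-n)/d$ are unavoidable.

## V. Discussion and Conclusion

When $n\le d$, jointly elliptical dependence does not change the minimax rate for a sparse precision matrix.

Several ingredients come from earlier work. Reducing the data to their span extends Tyler's reduction of one observation to its direction [16]. The law of the span was studied by Chikuse [15], and Hoff [17] used this invariance for testing with a single data matrix. The projection $P$ also appears in preconditioned regression, screening and deconfounding [20]–[22]. The approximation $\mathbb EQ\approx(I+\gamma\Sigma)^{-1}$ of [18] and the anisotropic laws of [19] are the closest precedents for Lemma 1. What (6) adds is an entrywise bound at the $\sqrt{\log d}$ scale, with a universal constant, for every $\Sigma$ and also for $r$ close to $0$ or $d$. Rule (5) follows the self-tuning idea of [1], [24]. The one-step correction adapts [25], and the lower bound adapts the row-by-row mixture method of [4], [26].

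There are two limitations. First, the dependence must respect the elliptical symmetry. General vector autoregressions do not, so the results of [10], [11] are not superseded for such processes. Second, for independent data with $n\gg d$, methods that use independence converge faster than ours.

## Appendix A: Proof of Proposition II.3 and Standard Facts

*Proof:* The Grassmannian has a unique orthogonally invariant probability measure. Hence $\mathcal V\sim\mathrm{GS}_r(\Sigma)$ if and only if $\Sigma^{-1/2}\mathcal V$ has this law. This gives (a). Part (b) follows from $(\Sigma^{1/2}\mathcal W)^\perp=\Omega^{1/2}\mathcal W^\perp$. □

We use the following facts. Here $Z$ is an $r\times p$ standard Gaussian matrix with $p\ge r$, and $W=ZZ^T$.

- **(F1)** $W$ is independent of $W^{-1/2}Z$. For fixed $u\ne0$, $\|u\|_2^2/(u^TW^{-1}u)\sim\chi^2_{p-r+1}$ [28].
- **(F2)** If $p-r\ge4$, then $\mathbb P\big(\|W^{-1}\|_2\ge e^4p/(p-r+1)^2\big)\le e^{-(p-r+1)}$ [29, Proposition 10.4].
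- **(F3)** The smallest singular value of $Z$ is at least $\sqrt p-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ [30].
- **(F4)** For $A\succeq0$ and a standard Gaussian vector $\zeta$, we have $|\zeta^TA\zeta-\operatorname{tr}A|\le2\|A\|_F\sqrt t+2\|A\|_2t$ with probability at least $1-2e^{-t}$ [31].
- **(F5)** If a subset of the unit sphere has Gaussian width $w$ and $r\ge Cw^2$, then it misses $\ker Z$ with probability at least $1-2e^{-cr}$, where $c,C$ are universal [32, Theorem 9.4.7].

Below, "w.h.p." means with failure probability at most $d^{-4}$. We use $O(d^2)$ such events in total. Since $N\le d/4$, a small $\epsilon$ forces $d$ to be large, so all of them hold together with probability at least $1-1/d$. A small $\epsilon$ also makes $r$ and $m$ large multiples of $\log d$.

## Appendix B: Proof of Lemma 1

*Proof:* In this appendix $C$ is universal. Put $\nu=\|\Omega\|_2$ and $h=\nu r/m$. Realize $\mathcal V$ as the row space of $G\in\mathbb R^{r\times d}$ with independent $N(0,\Sigma)$ rows. Let $H=(GG^T)^{-1}$, so that $P=G^THG$, and put $\omega_0=(m/r)\operatorname{tr}H$.

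*Step 1: an exact identity.* Fix $j$. Let $g=G_{*j}$, let $B$ be $G$ without column $j$, and set
$$H_j=(BB^T)^{-1},\qquad P^{(j)}=B^TH_jB,\qquad z=G\Omega_{*j}.$$
Since $\Sigma\Omega=I$, the vector $z\sim N(0,\Omega_{jj}I_r)$ is independent of $B$. The vector $b=g-z/\Omega_{jj}$ is a function of $B$.

Put $t_j=g^TH_jz$. Let $\eta_j\in\mathbb R^d$ equal $B^TH_jz$ outside coordinate $j$, and $0$ at coordinate $j$. The resolvent identity $H=H_j-Hgg^TH_j$ gives
$$P\Omega_{*j}=G^TH_jz-t_jP_{*j}=t_jQ_{*j}+\eta_j.$$
Equivalently,
$$S\Omega_{*j}=\frac mr\,t_j\,T_{*j}+\frac dr\,\eta_j.\tag{B.1}$$
Also $gg^T\preceq P_{jj}H^{-1}$, which implies
$$H_j\preceq H/Q_{jj}.\tag{B.2}$$

*Step 2: the size of $H_j$.* Write $B=Z\Sigma_j^{1/2}$, where $\Sigma_j\succeq I/\nu$ is $\Sigma$ without row and column $j$. Then $H_j\preceq\nu W^{-1}$. Apply (F1) to the diagonal entries of $W^{-1}$, and apply (F2), both with $p=d-1$. W.h.p.,
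$$\operatorname{tr}H_j\le2h,\qquad\|H_j\|_2\le\frac{C\nu d}{m^2}=\frac{Ch}{N}.\tag{B.3}$$

*Step 3: the scalar $t_j$.* We have $t_j=z^TH_jz/\Omega_{jj}+b^TH_jz$. Condition on $B$. By (F4), (B.3) and $\|H_j\|_F^2\le\|H_j\|_2\operatorname{tr}H_j$, w.h.p.
$$|z^TH_jz/\Omega_{jj}-\operatorname{tr}H_j|\le Ch\epsilon.$$
The Gaussian tail bound gives, w.h.p.,
$$(b^TH_jz)^2\le C\log d\;\|H_j\|_2\,\Omega_{jj}\,b^TH_jb\le Ch\epsilon^2\,\Omega_{jj}\,b^TH_jb .$$
By (B.2),
$$\Omega_{jj}\,b^TH_jb\le2\nu\frac{P_{jj}}{Q_{jj}}+\frac{2z^TH_jz}{\Omega_{jj}}\le Ch\Big(1+\frac{S_{jj}}{T_{jj}}\Big).$$
Finally, $H_j-H$ has rank one and lies between $0$ and $H_j$, so $0\le\operatorname{tr}H_j-\operatorname{tr}H\le\|H_j\|_2$. Combining these bounds,
$$\Big|\frac mrt_j-\omega_0\Big|\le C\nu\epsilon\sqrt{1+S_{jj}/T_{jj}}.\tag{B.4}$$

*Step 4: the vector $\eta_j$.* Fix $v\in\mathbb R^d$, and let $v'$ be $v$ without coordinate $j$. Then $v^T\eta_j=z^Tx$, where $x=H_jBv'$.

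Write $Z=W^{1/2}O$. The projection $P^{(j)}$ depends only on $O$. From $B^Tx=P^{(j)}v'$ we get
$$x=W^{-1/2}u,\qquad u=O\Sigma_j^{-1/2}P^{(j)}v'.$$
By (F1), $u$ is independent of $W$, and w.h.p.
$$\|x\|_2^2\le\frac{2\|u\|_2^2}m\le\frac{2\nu}m\,v'^TP^{(j)}v'.$$
Since $z$ is independent of $x$, w.h.p.
$$\frac dr|v^T\eta_j|\le C\nu\epsilon\Big(\frac dr\,v'^TP^{(j)}v'\Big)^{1/2}.\tag{B.5}$$
For $v=I_{*k}$ with $k\ne j$, (B.2) gives
$$v'^TP^{(j)}v'\le\min\{1,P_{kk}/Q_{jj}\}\le2\max\{P_{jj},P_{kk}\}.$$
Hence $(d/r)\|\eta_j\|_\infty\le C\nu\epsilon\sqrt\phi$.

*Step 5: conclusion.* Since $|T_{kj}|\le\sqrt{T_{kk}T_{jj}}$, (B.1), (B.4) and Step 4 give
$$\|S\Omega-\omega_0T\|_{\max}\le C\nu\phi\epsilon.$$
Coordinate $j$ of $\eta_j$ vanishes, so also
$$|(S\Omega)_{jj}-\omega_0T_{jj}|\le C\nu\epsilon(S_{jj}+T_{jj}).$$
Averaging over $j$ yields
$$|\omega-\omega_0|\le C\nu\epsilon.\tag{B.6}$$
As $\|T\|_{\max}\le\phi$, (6) follows. □

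## Appendix C: Proof of Theorem IV.1

*Lemma C.1:* Under (A.1)–(A.3), outside the exceptional events counted in Appendix A, we have $c\le\omega\le\|\Omega\|_2$, $\phi\le C$, and
$$v^TSv\ge c_1\|v\|_2^2-C\epsilon^2\|v\|_1^2\quad\text{for all }v,\qquad c_1=\frac1{32\kappa^2}.\tag{C.1}$$

*Proof: Upper bounds.* Fix $v$ with $v^T\Sigma v\le C$. Then $\|v\|_2\le C$, and w.h.p. $\|Gv\|_2^2\le Cr$. By (B.3) and $H\preceq H_j$,
$$v^TPv\le\min\{\|v\|_2^2,\|H\|_2\|Gv\|_2^2\}\le C\min\{1,rd/m^2\}\le Cr/d.\tag{C.2}$$
The same argument bounds $v'^TP^{(j)}v'$ when $v'^T\Sigma_jv'\le C$. Taking $v=I_{*j}$ and $v=\Omega_{*j}$ gives $S_{jj}\le C$ and, by Cauchy–Schwarz, $|(S\Omega)_{jj}|\le C$. We may also assume that every column of $G$ has squared norm at most $2\kappa r$.

*Sparse vectors.* Put $\ell=\lfloor N/(400\log d)\rfloor$. By (A.3), $\ell\ge\max\{s,2\}$. Fix a set $J$ of $\ell$ columns, and let
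$$F=G_{J^c}G_{J^c}^T,\qquad L=G_J^TF^{-1}G_J.$$
The matrix $F$ is invertible because $\ell\le m$. The Woodbury formula gives $P_{JJ}=L(I+L)^{-1}$.

Given $G_{J^c}$, we have $G_J=\bar G+Z_J(\Omega_{JJ})^{-1/2}$, where $\bar G$ is fixed and $Z_J$ is standard Gaussian. Take the span of the eigenvectors for the $\lceil r/2\rceil$ smallest eigenvalues of $F$. Let $\Pi$ project onto the vectors in this span that are orthogonal to the columns of $\bar G$. Then $\operatorname{rank}\Pi\ge r/2-\ell$.

Since $\ell\le r/100$, (F3) gives $Z_J^T\Pi Z_J\succeq(r/4)I$ with probability at least $1-e^{-r/200}$. There are at most $d^\ell\le e^{r/400}$ sets $J$, so w.h.p. this holds for all of them.

Since $\operatorname{tr}F\le2\kappa rd$, the selected eigenvalues are at most $4\kappa d$. Thus $F^{-1}\succeq\Pi/(4\kappa d)$, and
$$L\succeq\frac{r}{16\kappa^2d}I.$$
It follows that $v^TSv\ge c_1\|v\|_2^2$ for every $\ell$-sparse $v$.

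*All vectors.* We use Maurey's sampling argument, as in [27]. Let $A=S-c_1I$ and $\|v\|_1=1$. Let $y$ be the average of $\ell$ independent vectors, each equal to $\operatorname{sign}(v_k)I_{*k}$ with probability $|v_k|$. Since $y$ is $\ell$-sparse,
$$0\le\mathbb E\,y^TAy\le(1-1/\ell)\,v^TAv+C/\ell.$$
This proves (C.1).

*The scalars.* We have $\omega\le\|\Omega\|_2$ because $\operatorname{tr}S=d$. Next, $\Omega\succeq\Omega^2/\kappa$, the columns of $\Omega$ are $\ell$-sparse, and $\Omega_{jj}\ge1/\Sigma_{jj}\ge1/\kappa$. Hence
$$\omega\ge\frac1{\kappa d}\sum_j\Omega_{*j}^TS\Omega_{*j}\ge\frac{c_1}{\kappa^3}.$$
The diagonal entries in (6) now give $\phi\le C+C\phi\epsilon$, so $\phi\le C$. □

*Proof of Theorem IV.1:* Put
$$\Omega^*=\Omega/\omega,\qquad\lambda^*=K_0\|\Omega^*\|_2\,\phi\,\epsilon.$$
By Lemma C.1, $1\le\|\Omega^*\|_2\le C$ and $\epsilon\le\lambda^*\le C_1\epsilon$.

Take any $\lambda\ge\lambda^*$. By Lemma 1, $\Omega^*_{*j}$ is feasible in (3). Let $\delta=\widetilde\Omega_{*j}-\Omega^*_{*j}$. Optimality gives $\|\delta\|_1\le2\sqrt s\|\delta\|_2$, and feasibility gives $\|S\delta\|_\infty\le2\lambda$. By (C.1) and (A.3),
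$$\tfrac12c_1\|\delta\|_2^2\le\delta^TS\delta\le4\lambda\sqrt s\|\delta\|_2.$$
Therefore, for all $j$ and all $\lambda\ge\lambda^*$ simultaneously,
$$\|\widetilde\Omega_{*j}-\Omega^*_{*j}\|_2\le C\sqrt s\,\lambda,\qquad\|\widetilde\Omega_{*j}-\Omega^*_{*j}\|_1\le Cs\lambda.\tag{C.3}$$

Since $\Omega^*$ is symmetric, symmetrization at most doubles the error in the chosen norm. By (C.3),
$$|\operatorname{tr}\widetilde\Omega/\operatorname{tr}\Omega^*-1|\le C\sqrt s\,\lambda\le\tfrac12.$$
We also have $\operatorname{tr}\Omega^*\asymp d$, $\|\Omega^*\|_1\le C\sqrt s$ and $\|\Omega^*\|_F\le C\sqrt d$. Normalization therefore adds at most $Cs\lambda$ to the $\ell_1$ error and $C\sqrt{ds}\,\lambda$ to the Frobenius error. For symmetric matrices $\|\cdot\|_2\le\|\cdot\|_1$, and (7) follows.

Now suppose $s\epsilon\le c$. Let $\lambda_1$ be the grid point in $[\lambda^*,2\lambda^*)$. Then
$$\|\overline\Omega^{\lambda_1}\|_2\ge\|\Omega^*\|_2-Cs\epsilon\ge\tfrac12\|\Omega^*\|_2,$$
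so $\lambda_1$ satisfies (5). Hence $\widehat\lambda\ge\lambda^*$, and (C.3) applies at $\widehat\lambda$. Inequality (5) then gives $\widehat\lambda\le C\epsilon(1+s\widehat\lambda)$, so $\widehat\lambda\le C\epsilon$. □

## Appendix D: Proof of Corollary IV.2

*Proof:* (a) We have
$$\Big|\widehat\xi-\frac{d}{\operatorname{tr}\Omega}\bar\xi\Big|\le\|\widehat\Omega-\Omega_\circ\|_2\cdot\frac1{nd}\sum_i\|x_i\|_2^2.$$
The last factor has mean at most $\kappa$, so the right side is $O_P(s\epsilon)$. Since $d/\operatorname{tr}\Omega\in[1/\kappa,\kappa]$, the first claim follows from Theorem IV.1. For Gaussian $x_i$, each $x_i^T\Omega x_i$ is $\chi^2_d$. Hence $\mathbb E|\bar\xi-1|\le\sqrt{2/d}\le\epsilon$.

(b) Build $\mathcal V$ from the first $r+1$ observations, with $r=\lfloor n/2\rfloor$. Then $m\ge d/2$ and $N\asymp n$. Put $q=\operatorname{tr}(Q\Sigma)/m$. We first show that $\omega q=1+O(\epsilon)$.

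Let $y_i$ be row $i$ of $G$, and let $Q_i$ project onto the orthogonal complement of the other rows. The set
$$\{u:\ \|u\|_2=1,\ u^T\Omega u\le1/t\}$$
has Gaussian width at most $\sqrt{\kappa d/t}$. Apply (F5) to $G\Omega^{1/2}$ without row $i$, with $t=Cd/r$. W.h.p., $\|Q_i\Sigma Q_i\|_2\le Cd/r$.

Now $1/H_{ii}=y_i^TQ_iy_i$, and $Q_i-Q$ is a rank-one projection. By (F4), w.h.p.
$$|1/H_{ii}-\operatorname{tr}(Q\Sigma)|\le Cd\epsilon.$$
Since $\operatorname{tr}(Q\Sigma)\ge d/(2\kappa)$, summing the $H_{ii}$ gives $\omega_0q=1+O(\epsilon)$. By (B.6), the same holds for $\omega q$.

Split the remaining observations into disjoint pairs $(x,x')$, and put $D=(x-x')/\sqrt2$. Given $Q$, the variables $D^TQD/m$ are independent with mean $q$. All linear forms of an elliptical vector have the same kurtosis, so Minkowski's inequality bounds their variance by $Cq^2$.

Let $\widehat q$ be the median of their means over $\lceil8\log d\rceil$ groups of equal size. By the Chebyshev and Hoeffding inequalities, $|\widehat q/q-1|\le C\epsilon$ with probability at least $1-1/d$. The estimator is $\overline\Omega/\widehat q$, and
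$$\frac{\overline\Omega}{\widehat q}-\Omega=\frac{\overline\Omega-\Omega^*}{\widehat q}+\Big(\frac1{\omega\widehat q}-1\Big)\Omega.$$
The claim follows from (C.3), $\|\Omega\|_1\le\kappa\sqrt s$ and $\|\Omega\|_F\le\kappa\sqrt d$. □

## Appendix E: Proof of Theorem IV.3

*Proof:* Put $\Delta=\widetilde\Omega-\Omega^*$, $R=S\widetilde\Omega-T$ and $E=S\Omega^*-T$. Then $R=S\Delta+E$, and
$$S\Big(\frac rdI+\frac md\widetilde\Omega\Big)=I+\frac mdR.$$
Substituting into the definition of $\check\Omega$ gives
$$\check\Omega-\Omega^*=-\frac rdE-\frac md\Omega^*E-\frac md\big(R^T\Delta+\Delta^TE\big).$$
The entries of $E$ and $R$ are at most $\lambda$ in absolute value. By (C.3), those of the last term are at most $Cs\lambda^2$.

For the middle term, (B.1) gives
$$\omega^2\frac md(\Omega^*E)_{kj}=\Big(\frac mrt_j-\omega\Big)(\Omega Q)_{kj}+\frac mr\,\Omega_{*k}^T\eta_j.$$
We have $|(\Omega Q)_{kj}|\le\kappa\sqrt{Q_{jj}}\le\kappa\sqrt{T_{jj}}$. By (B.4) and (B.6), the first summand is $O(\epsilon\sqrt\phi)=O(\epsilon)$. For $v=\Omega_{*k}$ we have $(v'^T\Sigma_jv')^{1/2}\le\sqrt\kappa+\kappa^{3/2}$. By (B.5) and (C.2), the second summand is also $O(\epsilon)$.

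Thus $\|\check\Omega-\Omega^*\|_{\max}\le C(\lambda+s\lambda^2)$. The same bound holds for $|\operatorname{tr}\check\Omega-\operatorname{tr}\Omega^*|/d$, so normalization changes only the constant. Support recovery follows at once. □

## Appendix F: Proof of Theorem IV.4

*Proof: Reduction.* It suffices to treat two experiments: $k$ independent draws from $N(0,\Omega^{-1})$, and $k$ independent draws from $N(0,\Omega)$.

In the jointly elliptical model, take $k=\min(n,d)$ independent Gaussian observations. Let any further observations be linear combinations of them with independent standard normal coefficients. These add no information.

Under adversarial mixing, let the adversary output a basis that depends only on $\mathcal V$. By Proposition II.3(b), $\mathcal V$ can be generated from the first experiment with $k=r$, or from the second with $k=m$. Choose the smaller value. In all cases $k\le6N$.

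*The prior.* Put
$$a=s-1,\qquad L=\Big\lfloor\frac d{3a}\Big\rfloor,\qquad\theta=\frac1{10}\min\Big\{\sqrt{\frac{\log d}k},\frac1a\Big\}.$$
Take left vertices $[a]\times[L]$ and right vertices $[a]\times[2L]$, and leave the other coordinates isolated. For each $(i,l)\in[a]^2$, draw an independent uniform injection $\pi_{il}:[L]\to[2L]$. Join the left vertex $(i,t)$ to the right vertex $(l,\pi_{il}(t))$ for every $l$. Left degrees equal $a$, and right degrees are at most $a$.

Give each left vertex $u$ an independent uniform sign $\sigma_u$. Let $\Omega$ have unit diagonal, entries $-\sigma_u\theta$ on the edges at $u$, and zeros elsewhere. Its eigenvalues lie in $[0.9,1.1]$, so $\Omega=\Omega_\circ\in\mathcal U(s,2)$.

*One sign cannot be learned.* Fix $u$, and condition on the signs and neighbors of all other left vertices. The $a$ neighbors of $u$ are then independent, each uniform on $L+1$ vertices of its own block.

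Let $\Omega_0$ be $\Omega$ without the edges at $u$, and let $A_0$ be the corresponding unsigned biadjacency matrix. The block of $\Omega_0^{-1}$ on the right vertices is
$$\Gamma=(I-\theta^2A_0^TA_0)^{-1}.$$
By its Neumann series, $\Gamma$ has nonnegative entries and row sums at most $2$. For two independent neighbor sets $J,J'$, put
$$q=\theta^2\mathbf 1_J^T\Gamma\mathbf 1_J,\qquad q'=\theta^2\mathbf 1_{J'}^T\Gamma\mathbf 1_{J'},\qquad x=\theta^2\mathbf 1_J^T\Gamma\mathbf 1_{J'}.$$
All three lie in $[0,2a\theta^2]\subset[0,0.02]$.

Let $p_0$ be the density of the data under $\Omega_0$. Let $F_\pm=\int p_1p_2/p_0$, where $p_1,p_2$ correspond to $J,J'$ with equal ($+$) or opposite ($-$) signs. For one draw in the first experiment, this integral is
$$\Big[\frac{\det\Omega_1\det\Omega_2}{\det\Omega_0\,\det(\Omega_1+\Omega_2-\Omega_0)}\Big]^{1/2}.$$
In the second it is $\det\big(I-\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_0^{-1}(\Omega_2-\Omega_0)\big)^{-1/2}$. Evaluating the determinants gives, respectively,
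$$F_\pm=\Big[\frac{(1-q)(1-q')}{1-q-q'\mp2x}\Big]^{k/2}\qquad\text{and}\qquad F_\pm=(1\mp x)^{-k}.$$
In both cases,
$$F_+-F_-\le e^{kqq'}\big(e^{4kx}-e^{-4kx}\big)\le2d^{0.001}\big(e^{4kx}-1\big).$$

The vector $w=\Gamma\mathbf 1_J$ has entries in $[0,2]$, and they sum to at most $2a$. By convexity, $e^{4k\theta^2w_v}\le1+d^{0.08}w_v/2$. Independence across blocks gives
$$\mathbb E\,e^{4kx}\le\exp(d^{0.08}a/L)\le\exp(6d^{0.08-1/3}).$$

Let $p_\pm$ be the mixture densities given $\sigma_u=\pm1$. For $d\ge d_0$,
$$\Big(\int|p_+-p_-|\Big)^2\le\int\frac{(p_+-p_-)^2}{p_0}=2\,\mathbb E(F_+-F_-)\le1.$$
Hence every rule guesses $\sigma_u$ wrongly with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$. So, with probability at least $1/7$, at least $aL/8$ signs are wrong.

*From signs to norms.* Let $v$ be the unit vector that is positive and constant on the right vertices, and zero elsewhere. Then $(\Omega v)_u=-\sigma_u\theta\sqrt{a/(2L)}$. Guess $\sigma_u$ by the sign of $-(\widehat\Omega v)_u$. With probability at least $1/7$,
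$$\|\widehat\Omega-\Omega\|_2^2\ge\frac{aL}8\cdot\frac{\theta^2a}{2L}=\frac{\theta^2a^2}{16}.$$
This proves the case $p=2$. The case $p=1$ follows, because the $\ell_1$ symmetrization of any estimator has spectral error at most $2\|\widehat\Omega-\Omega\|_1$.

For the Frobenius norm, guess $\sigma_u$ from the possible row of $\Omega$ nearest to row $u$ of $\widehat\Omega$. Rows with opposite signs are at least $\theta\sqrt{2a}$ apart, so each wrong guess costs at least $a\theta^2/2$ in squared error. Since $aL\ge d/6$, we obtain $d^{-1}\|\widehat\Omega-\Omega\|_F^2\ge a\theta^2/96$ with probability at least $1/7$. □
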